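\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\life}{\mathcal{L}_\eps}
\newcommand{\lchi}{\underline{\chi}}
\newcommand{\oG}{\overline{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Optimal lifetime under sampling and small noise]{The optimal lifetime of a class of nonlinear control systems with random sampling and small white noise}
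\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth control-affine plant with bounded inputs is driven by nondegenerate white noise of size $\eps$. Its state reaches the controller only at sampling times that are independent of the noise. We ask how long the best possible controller can keep the state in a bounded set $G$. Suppose that the plant is controllable within $G$, with a linearly controllable equilibrium, that it has no entropy in $\oG$ under a fixed input, and that the infimum $\chi$ of the top Floquet exponents of its loops in $G$ is positive. We show that $\chi$ then determines the answer. For Poisson sampling with mean gap $\delta$, where $\eps^2\ll\delta\ll1$, the logarithm of the optimal mean exit time is asymptotic to $\log(\delta/\eps^2)/(2\chi\delta)$. If $\chi$ is also stable under small perturbations, the shortest gap that defeats every controller has length $(1+o(1))\chi^{-1}\log(1/\eps)$. The optimal lifetime is then $\eps^{-\mu/\chi+o(1)}$ for Poisson sampling at a fixed rate $\mu$, and we obtain exact asymptotics for regularly varying gaps of index greater than one. The converse bounds use Yomdin's reparametrization method and need no hyperbolicity. All the hypotheses hold for unstable controllable linear plants and, with $\chi=1$, for the inverted pendulum above the horizontal. An example shows that $\chi$ can be smaller than the exponent of every equilibrium.
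\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

When a feedback loop is closed over a network, the controller learns the state of the plant only at certain times $0=t_0<t_1<\cdots$, and must act blindly in between. We model the plant by the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:sde}
dX_t=[f(X_t)+g(X_t)u_t]\,dt+\eps\sigma(X_t)\,dW_t,\qquad X_t\in\BR^n,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion and $0<\eps\ll1$. The input takes values in a compact set $U$, and its course over $[t_k,t_{k+1})$ has to be decided at time $t_k$. The system fails at the first time $\tau$ at which the state leaves a bounded set $G$. Our object of study is the \emph{optimal lifetime}
\begin{equation}\label{E:life}
\life\triangleq\sup_{\text{controllers}}\BE[\tau].
\end{equation}
It measures the part of the damage done by sampling and noise that no design can remove.

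We show that, for a wide class of nonlinear plants, $\life$ is governed by one deterministic number. Consider the closed trajectories in $G$ that the noise-free plant can be made to follow, starting and ending at a given equilibrium. Let $\chi$ be the infimum of their top Floquet exponents. Suppose that $\chi>0$, that the plant is controllable within $G$, and that it is not chaotic in $\oG$ under a fixed input (see Section \ref{SS:Setup}). Then
\[
T_\eps\triangleq\chi^{-1}\log(1/\eps)
\]
is a critical length for gaps between samples. While the gaps stay below $(1-\kappa)T_\eps$, a suitable controller makes the failure rate smaller than any power of $\eps$ (Theorem \ref{T:Ach}). During a gap longer than $(1+\kappa)T_\eps$, every controller fails with probability at least a power of $\eps$. If $\chi$ is stable under perturbations, this probability tends to one (Theorem \ref{T:Conv}). Our principal result, Theorem \ref{T:Life}, deduces the asymptotics of $\life$. For Poisson sampling with mean gap $\delta$, for example,
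\begin{equation}\label{E:intro}
\log\life\sim\frac{\log(\delta/\eps^2)}{2\chi\delta}\qquad\text{when }\eps^2\ll\delta\ll1 .
\end{equation}

The starting point for this question is the work of Dhama and Pahlajani \cite{DP22}. They take a given sample-and-hold feedback in \eqref{E:sde}, sample with period $\delta$, and prove a law of large numbers and a central limit theorem on finite time intervals as $\eps,\delta\searrow0$. Their stated concern is the loss of performance caused by sampling and noise, and they propose renewal sampling as the next case to study. Dhama and Spiliopoulos \cite{DS24} made the approximations uniform in time for contractive plants, and Iyer and Kumar \cite{IK26} extended the finite-time results to renewal sampling. These papers describe typical paths of a fixed controller. In the fluctuation limit of \cite{IK26}, the gap law appears only through its first two moments. The lifetime behaves differently. When $\delta$ is comparable to $\eps$, periodic sampling allows $\log\life\ge c\eps^{-2}$, whereas by \eqref{E:intro} Poisson sampling allows only order $\eps^{-1}\log(1/\eps)$.

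Several other lines of work are close to ours. For a continuously observed state, small-noise exit problems go back to Freidlin and Wentzell \cite{FW}, and a controlled version is treated in \cite{DK89}. Kifer \cite{Kif81} showed that an uncontrolled diffusion leaves the vicinity of a hyperbolic equilibrium with top exponent $a>0$ after a time of about $a^{-1}\log(1/\eps)$. Theorem \ref{T:Conv} is a bound of this kind that holds uniformly over all time-dependent inputs. For linear plants observed over lossy channels, moment thresholds and power-law tails are known in terms of the unstable eigenvalues \cite{Sin04,SM06,MS12,DeS18}. For nonlinear plants, Diwadkar and Vaidya \cite{DV13} give a necessary condition for mean-square state estimation over an erasure channel in terms of Lyapunov exponents. The nearest structural analogue is invariance entropy \cite{NEMM04,CK09}, the least bit rate needed to confine a noise-free plant. For uniformly hyperbolic control sets, Da Silva and Kawan \cite{DSK16} express it as a minimal unstable volume growth rate.

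To our knowledge, matching bounds on the optimal exit time under sampling were not known for nonlinear plants. The lower bound combines two known devices, prediction from a model \cite{MA03} and control along a periodic orbit as in \cite{DSK16}. The main difficulty is the converse. The controller may choose any trajectory, depending on $\eps$, and in the absence of hyperbolicity a large derivative does not by itself push neighbouring trajectories out of $G$. We overcome this with Yomdin's method \cite{Yom87}, which was used in \cite{Koz98,Bur20} to compare derivative growth with entropy for a single smooth map. Here it bounds the volume of the initial states that survive a long gap, uniformly over inputs and over small perturbations of the flow.

Section \ref{S:Results} contains the definitions and results. Theorems \ref{T:Ach} and \ref{T:Conv} are proved in Sections \ref{S:Ach} and \ref{S:Conv}. Section \ref{S:Life} derives the lifetime asymptotics and proves criteria for checking the hypotheses. Section \ref{S:Examples} treats examples, including the pendulum of \cite{DP22}, and Section \ref{S:Conclusions} lists what remains open.

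\subsection*{Notation and Conventions}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The spectral radius of a matrix $\Phi$ is $\rho(\Phi)$, and $D^s$ denotes the derivative of order $s$ in the state variable. The relation $a\sim b$ means $a/b\to1$. Positive constants $c,C$ can vary between occurrences. They may depend on the plant and on exponents that have been fixed, but not on $\eps$, the time horizon, the input or the sampling times.

\section{Problem Statement and Results}\label{S:Results}

\subsection{Problem Setup}\label{SS:Setup}
The following assumptions are in force throughout.

\begin{assumption}\label{A:Reg}
The maps $f:\BR^n\to\BR^n$, $g:\BR^n\to\BR^{n\times m}$ and $\sigma:\BR^n\to\BR^{n\times n}$ are $C^\infty$ and are bounded together with each of their derivatives. The matrix $\sigma$ has a bounded inverse. The set $U\subset\BR^m$ is compact and convex, and $G\subset\BR^n$ is a bounded open set with Lipschitz boundary.
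\end{assumption}

\begin{assumption}\label{A:Eq}
We have $0\in G$, $f(0)=0$ and $0\in\operatorname{int}U$, and the pair $(Df(0),g(0))$ is controllable.
\end{assumption}

Only the coefficients near $\oG$ matter, so the global bounds can be arranged by a cutoff. Put $F(x,u)\triangleq f(x)+g(x)u$, and let $\lambda$ be a bound for $\|DF\|$ on $\BR^n\times U$.

Let $W$ be a Brownian motion with respect to a filtration $(\filt_t)$. A \emph{clock} is an $\filt_0$-measurable sequence $0=t_0<t_1<\cdots$ tending to infinity. In particular, it is independent of $W$. Its \emph{gaps} are $\Delta_k\triangleq t_{k+1}-t_k$, and it is a \emph{renewal clock} if these are independent copies of a random variable $\Delta$. For $T>0$ let
\[
\beta_T\triangleq T+\inf\{t_k:\Delta_k>T\}\in[T,\infty]
\]
be the first moment at which the latest sample is $T$ time units old.

A \emph{controller} is a measurable $U$-valued process $u$ whose restriction to $[t_k,t_{k+1})$ is $\filt_{t_k}$-measurable for every $k$. It may be randomized, may use the whole path up to the latest sample, and may know the future sampling times. We take $X_0=0$ in \eqref{E:sde}, set $\tau\triangleq\inf\{t:X_t\notin G\}$, and define $\life$ by \eqref{E:life}.

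The remaining definitions concern the noise-free plant. An \emph{input} is a deterministic measurable function with values in $U$. We write $\varphi^u_{s,t}$ for the flow of $\dot x=F(x,u_t)$. A \emph{motion} of length $T$ is an input together with a solution $(x_t)_{0\le t\le T}$. Its \emph{Jacobian} is $\Phi\triangleq D\varphi^u_{0,T}(x_0)$, where the input is held fixed in the differentiation. A \emph{loop} is a motion in $G$ with $x_0=x_T=0$. Define
\begin{equation}\label{E:chi}
\chi\triangleq\inf_{\text{loops}}\frac1T\log\rho(\Phi),\qquad
\lchi\triangleq\liminf_{T\to\infty}\ \inf_{\substack{\text{motions in }G\\ \text{of length }T}}\frac1T\log\|\Phi\|.
\end{equation}

We also need a version of $\lchi$ that allows small errors. An \emph{$\eta$-chain} of length $k$ consists of an input $u$, points $x_0,\dots,x_k$ and matrices $A_0,\dots,A_{k-1}$ such that, for each $j<k$,
\[
\sup_{j\le t\le j+1}\dist(\varphi^u_{j,t}(x_j),G)\le\eta,\qquad
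|x_{j+1}-\varphi^u_{j,j+1}(x_j)|\le\eta,\qquad
\|A_j-D\varphi^u_{j,j+1}(x_j)\|\le\eta .
\]
Set
\[
\chi_*\triangleq\lim_{\eta\searrow0}\ \liminf_{k\to\infty}\ \inf_{\eta\text{-chains}}\frac1k\log\|A_{k-1}\cdots A_0\|.
\]
Motions give chains and loops can be repeated, so $\chi_*\le\lchi\le\chi$. We call $\chi$ \emph{stable under perturbations} if $\chi_*=\chi$.

The plant is \emph{controllable within $G$} if there is $T_c$ such that every motion in $G$ of length $T>2T_c$ agrees on $[T_c,T-T_c]$ with some loop of length $T$. This holds, for instance, if every point of $G$ can be reached from $0$, and steered to $0$, inside $G$ in bounded time.

Finally, let $N(T,\eta)$ be the largest number of motions in $\oG$ of length $T$ that share one input and are pairwise at uniform distance at least $\eta$. The \emph{entropy under a fixed input} is
\[
h\triangleq\sup_{\eta>0}\ \limsup_{\BN\ni T\to\infty}\frac1T\log N(T,\eta).
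\]

We shall often use the following standard fact, referring to it as \emph{compactness}. Since $U$ is compact and convex and $F$ is affine in $u$, every sequence of inputs on a bounded interval has a subsequence converging weak-$*$ to an input. Along this subsequence the flows and their Jacobians converge locally uniformly.

\subsection{Main Results}\label{SS:Main}
The first two theorems need only the standing assumptions.

\begin{theorem}[Achievability]\label{T:Ach}
Let $\chi'>\chi$ and $\chi'\ge0$. There is a control rule, which uses only past samples and depends neither on $\eps$ nor on the law of the clock, such that for all $\eps,T,t>0$,
\[
\BP(\tau\le t\wedge\beta_T\mid\filt_0)\le C(1+t)\exp\big(-c\,\eps^{-2}e^{-2\chi'T}\big).
\]
\end{theorem}

Let $\BP^u_x$ be the law of the solution of \eqref{E:sde} with input $u$ and initial state $x$. The least probability of failure during a blind period of length $T$ is
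\[
p_\eps(T)\triangleq\inf_{x\in G}\ \inf_{\text{inputs }u}\BP_x^u(\tau\le T).
\]

\begin{theorem}[Converse]\label{T:Conv}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<\chi'<\lchi-h$, there are $C,T_*,\eps_0>0$ such that
\[
p_\eps(T)\ge\exp\big(-CT-C\eps^{-2}e^{-2\chi'T}\big)\qquad\text{for all }T\ge T_*,\ \eps\le\eps_0 .
\]
\item[(ii)] If $0<\chi'<\chi_*-h$, then $p_\eps\big(\log(1/\eps)/\chi'\big)\to1$ as $\eps\searrow0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal lifetime]\label{T:Life}
Suppose that $\chi>0$ and $h=0$. Suppose also that the plant is controllable within $G$ or, more generally, that $\lchi=\chi$. Let $T_\eps=\chi^{-1}\log(1/\eps)$ and let $\eps\searrow0$.
\begin{enumerate}
\item[(i)] Consider a renewal clock with $\Delta=\delta\xi$, where the law of $\xi$ is fixed and $-\log\BP(\xi>t)\sim\theta t^\alpha$ as $t\to\infty$, with $\theta>0$ and $\alpha\ge1$. If $\delta\to0$ and $\delta^\alpha/\eps^2\to\infty$, then
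\[
\log\life\sim\theta\left(\frac{\log(\delta^\alpha/\eps^2)}{2\chi\delta}\right)^{\alpha}.
\]
\item[(ii)] For periodic sampling with period $aT_\eps$, we have $\log\life=\eps^{-2(1-a)+o(1)}$ if $0<a<1$, and $\life\le\eps^{-C}$ if $a>1$.
\end{enumerate}
Suppose in addition that $\chi_*=\chi$, and fix $\kappa\in(0,1)$.
\begin{enumerate}
\item[(iii)] Uniformly over all clocks and controllers, $\BP(\tau\le\beta_{(1+\kappa)T_\eps})\to1$. There is a control rule for which, uniformly over all clocks,
\[
\BP\big(\tau>\beta_{(1-\kappa)T_\eps}\wedge\exp(\eps^{-\kappa})\big)\to1 .
\]
\item[(iv)] For a fixed renewal clock with unbounded gaps, put
\begin{equation}\label{E:Theta}
\Theta(T)\triangleq\frac{\BE[\Delta\wedge T]}{\BP(\Delta>T)} .
\end{equation}
If $-\log\BP(\Delta>T)=e^{o(T)}$ as $T\to\infty$, then
\[
(1-o(1))\,\Theta((1-\kappa)T_\eps)\le\life\le(1+o(1))\,\Theta((1+\kappa)T_\eps).
\]
In particular, $\life=\eps^{-\mu/\chi+o(1)}$ if $-\log\BP(\Delta>t)\sim\mu t$ with $\mu>0$, and
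\[
\life\sim\frac{\BE[\Delta]}{\BP(\Delta>T_\eps)}
\]
if $\BP(\Delta>t)$ is regularly varying with index less than $-1$.
\end{enumerate}
\end{theorem}

The hypotheses can be checked with the next result. The quadratic forms in (c) are of the kind used in dominance analysis \cite{FS19}.

\begin{proposition}\label{P:Criteria}
\leavevmode
\begin{enumerate}
\item[(a)] If the plant is controllable within $G$, then $\|\Phi\|\ge ce^{\chi T}$ for every motion in $G$ of length $T$. In particular, $\lchi=\chi$.
\item[(b)] We have $h=0$ if $n=1$, or if the plant is linear near $\oG$, or if $\int_0^T|x_t-y_t|^2dt\le C$ for all $T$ and all pairs of motions in $\oG$ with a common input.
\item[(c)] Let $Q_x$ be a quadratic form that depends smoothly on $x$ near $\oG$ and takes a positive value for each $x$. Suppose that
\[
\frac{d}{dt}Q_{x_t}(v_t)\ge2aQ_{x_t}(v_t)+c|v_t|^2
\]
along all motions in $\oG$ and all solutions of $\dot v=DF(x_t,u_t)v$. Then $\chi_*\ge a$.
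\item[(d)] Suppose that the Jacobian of every motion in $\oG$ of length one has strictly positive entries, and that $\|\Phi\|\ge ce^{aT}$ for every motion in $\oG$ of length $T$. Then $\chi_*\ge a$.
\end{enumerate}
\end{proposition}

\begin{remark}
The matrix $\sigma$ does not appear in the asymptotics. Informally, a gap of length $T$ amplifies errors by at least $e^{\chi T}$, however the controller uses it. A noise fluctuation of size $e^{-\chi T}$, whose logarithmic cost is $\eps^{-2}e^{-2\chi T}$, then causes failure. Theorem \ref{T:Ach} shows that a good controller prevents errors from accumulating over several gaps. Under optimal control, therefore, a single long gap decides the lifetime, even when the gap law has light tails.
\end{remark}

\begin{remark}\label{R:Hyp}
If $\chi<0$, Theorem \ref{T:Ach} with $\chi'=0$ gives $\life\ge c\exp(c\eps^{-2})$ for every clock. The entropy cannot be omitted from Theorem \ref{T:Conv}, whose proof does not use Assumption \ref{A:Eq}. To see this, let $g=0$ and let $G$ be a small trapping neighbourhood of a chaotic hyperbolic attractor. Then $\lchi>0$, but exits take a time exponential in $\eps^{-2}$. We distinguish $\chi_*$ from $\lchi$ because minimal growth rates of matrix products can be discontinuous \cite{BM15}.
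\end{remark}

\subsection{Applications to control}\label{SS:Control}
Every sample-and-hold feedback with values in $U$, as in \cite{DP22,IK26}, is a controller in our sense. So is every scheme based on observers, buffers or prediction, provided that the sampling times do not depend on the noise. The upper bounds on $\life$ apply to all of these. The lower bounds use a controller that is located at the actuator and knows the model.

Suppose that a sensor transmits every $\delta$ time units and that packets are lost independently with probability $q\in(0,1)$. Theorem \ref{T:Life}(i) applies with $\alpha=1$ and $\theta=\log(1/q)$. Thus any fixed loss probability rules out a lifetime of order $\exp(c\eps^{-2})$ once $\delta\gg\eps^2$. For fixed $\delta$, under the hypotheses of part (iv),
\[
\life=\eps^{-\log(1/q)/(\chi\delta)+o(1)}.
\]

Parts (ii) and (iii) concern the largest allowable sampling period. For a given feedback law, this is usually estimated through sufficient conditions, as in \cite{NTC09}. If all controllers are allowed and the lifetime must exceed every power of $1/\eps$, then for the plants of Theorem \ref{T:Life} the largest period is $(1+o(1))T_\eps$.

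\section{A Nearly Optimal Controller}\label{S:Ach}
The controller runs repeatedly around a loop of small expansion rate. Once per circuit, it cancels its best estimate of the deviation from the loop.

\subsection{Proof of Theorem \ref{T:Ach}}

\begin{lemma}\label{L:Loop}
Let $\chi'>\chi$. There are $P\ge1$, $r_0>0$, $\varrho\in(0,e^{\chi'P})$ and inputs $u^z$ on $[0,P]$, depending smoothly on $z$ for $|z|\le r_0$, with the following properties. The input $u^0$ generates a loop, $\sup_t|u^z_t-u^0_t|\le C|z|$, and
\begin{equation}\label{E:contract}
|\varphi^{u^z}_{0,P}(y)|\le\varrho\,|y-z|\qquad\text{for }|y|,|z|\le r_0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:Ach}]
Let $\hat X$ be the right-continuous process that equals $X$ at every sampling time and, between samples, solves the noise-free equation with the input actually applied. Write $Y_j\triangleq X_{jP}$ and $\hat Y_j\triangleq\hat X_{jP}$. On $[jP,(j+1)P)$, apply the input $u^{\hat Y_j}$, shifted in time, if $|\hat Y_j|\le r_0$. Otherwise apply the input $0$. This defines a controller.

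Let
\[
q_j\triangleq\sup_{jP\le t\le(j+1)P}\Big|\eps\int_{jP}^t\sigma(X_s)\,dW_s\Big|,\qquad C_1\triangleq2e^{\lambda P}.
\]
Gronwall's inequality gives
\begin{equation}\label{E:gron}
|X_t-\varphi^u_{s,t}(X_s)|\le C_1q_j\qquad\text{for }jP\le s\le t\le(j+1)P .
\end{equation}
Put $e_j\triangleq|Y_j-\hat Y_j|$, so that $e_0=0$. Suppose that $|Y_j|,|\hat Y_j|\le r_0$. By \eqref{E:contract} and \eqref{E:gron},
\begin{equation}\label{E:Y}
|Y_{j+1}|\le\varrho e_j+C_1q_j .
\end{equation}
If $(jP,(j+1)P]$ contains a sampling time, we apply \eqref{E:gron} from the last such time. If it contains none, then $\hat Y_{j+1}=0$ by \eqref{E:contract}. Hence
\begin{equation}\label{E:e}
e_{j+1}\le
\begin{cases}
C_1q_j&\text{if $(jP,(j+1)P]$ contains a sampling time,}\\
\varrho e_j+C_1q_j&\text{otherwise.}
\end{cases}
\end{equation}

Fix $b>0$ with $(\varrho+2)b\le r_0$, and set
\[
\zeta\triangleq C_1^{-1}(1-\varrho e^{-\chi'P})\,b\,e^{-\chi'T}.
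\]
We claim that if $jP\le\beta_T$ and $q_0,\dots,q_{j-1}\le\zeta$, then
\[
e_j\le b,\qquad|Y_j|\le(\varrho+1)b,\qquad|\hat Y_j|\le(\varrho+2)b .
\]
Assume this for all smaller indices, so that \eqref{E:Y} and \eqref{E:e} hold for them. At most $T/P$ consecutive sample-free periods end at $jP$. Therefore
\[
e_j\le C_1\zeta\sum_{0\le i\le T/P}\varrho^i\le C_1\zeta e^{\chi'T}\sum_{i\ge0}(\varrho e^{-\chi'P})^i=b .
\]
The other two bounds follow from \eqref{E:Y} and $C_1\zeta\le b$. This proves the claim.

If also $q_j\le\zeta$, then on $[jP,(j+1)P]$ the state stays within $Cb$ of the loop, by Gronwall's inequality. The loop is a compact subset of $G$, so the state stays in $G$ provided that $b$ was chosen small enough. Consequently, $\tau\le t\wedge\beta_T$ implies that $q_j>\zeta$ for some $j\le t/P$. The exponential martingale inequality gives $\BP(q_j>\zeta\mid\filt_0)\le2n\exp(-c\zeta^2/\eps^2)$. A union bound finishes the proof.
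\end{proof}

\subsection{Proof of the supporting lemma}

\begin{proof}[Proof of Lemma \ref{L:Loop}]
Choose a loop of length $P_0$ whose Jacobian satisfies $\rho(\Phi_0)<e^{\chi'P_0}$. Rest at the origin for one time unit and then traverse this loop $k$ times. The result is a loop of length $P=1+kP_0$ with Jacobian $\Phi=\Phi_0^ke^{Df(0)}$. For large $k$ we have $\|\Phi\|<e^{\chi'P}$. Fix such a $k$, let $u^0$ be the corresponding input, and take $\varrho$ strictly between $\|\Phi\|$ and $e^{\chi'P}$.

By Assumption \ref{A:Eq}, there are bounded functions $v_1,\dots,v_n:[0,1]\to\BR^m$ that steer the linearization at the origin from $0$ to the $n$ coordinate vectors. The implicit function theorem gives smooth functions $a_i$, with $a_i(0)=0$, such that $\sum_ia_i(z)v_i$ steers the nonlinear plant from $z$ to $0$ in time one. For small $z$ this function takes values in $U$. Let $u^z$ equal it on $[0,1]$, and let $u^z=u^0$ afterwards.

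The map $R(y,z)\triangleq\varphi_{0,P}^{u^z}(y)$ is smooth, $R(z,z)=0$, and $\partial_yR(0,0)=\Phi$. Thus $\|\partial_yR\|\le\varrho$ near $(0,0)$, and \eqref{E:contract} follows from the mean value inequality.
\end{proof}

\section{Analysis of a Long Gap}\label{S:Conv}
We deduce Theorem \ref{T:Conv} from two propositions, which are proved afterwards. The first is the main estimate. The second collects standard facts about stochastic flows.

\subsection{Proof of Theorem \ref{T:Conv}}
Fix a closed ball $B$ containing all points within distance $3$ of $G$. By a \emph{flow} on $[0,T]$ we mean a family of smooth maps $\psi_{s,t}$ of $\BR^n$, $0\le s\le t\le T$, continuous in $t$, with $\psi_{s,s}=\mathrm{id}$ and $\psi_{t,t'}\circ\psi_{s,t}=\psi_{s,t'}$. Given positive integers $r$ and $T_1$, we say that $\psi$ is \emph{$\vartheta$-close} to $\varphi^u$ if
\[
\max_{0\le i\le r}\ \sup_B\|D^i\psi_{j,t}-D^i\varphi^u_{j,t}\|\le\vartheta
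\qquad\text{for all integers $j\ge0$ and }j\le t\le(j+T_1)\wedge T .
\]

\begin{proposition}\label{P:Volume}
For every $\kappa>0$ there are integers $r,T_1$ and a number $\vartheta_0>0$ with the following property. Let $0<\vartheta,\zeta\le\vartheta_0$, let $T$ be a positive multiple of $T_1$, and let $\psi$ be $\vartheta$-close to $\varphi^u$ for some input $u$. Let $K$ be a coordinate cube of side $\zeta$, and set
\[
E\triangleq\{y\in K:\dist(\psi_{0,t}(y),G)\le\vartheta\text{ for all }t\le T\}.
\]
Then
\[
\zeta^{-n}\int_E\|D\psi_{0,T}(y)\|\,dy\le n\,\zeta^{-1}e^{(h+\kappa)T}.
\]
\end{proposition}

\begin{proposition}\label{P:Flow}
For every input $u$ and $\eps\le1$, equation \eqref{E:sde} generates a random flow $\psi$, and the following hold.
\begin{enumerate}
\item[(a)] For fixed $r,T_1,\vartheta$, the probability that $\psi$ is not $\vartheta$-close to $\varphi^u$ on $[0,T]$ is at most $C(1+T)\eps^2$.
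\item[(b)] The laws of $\psi_{0,1}(x)$ and $\psi_{0,1}(y)$ are within $C|x-y|/\eps$ in total variation.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:Conv}(i)]
Choose $\kappa>0$ with $\chi'<\lchi-h-2\kappa$, and apply Proposition \ref{P:Volume}. Fix $x$ and $u$, and write $x_t=\varphi^u_{0,t}(x)$. Let $\zeta=e^{-\chi'T}$, let $K$ be the cube of side $\zeta$ centred at $x_1$, and let $T'$ be the largest multiple of $T_1$ not exceeding $T-1$.

We first find a nearby noise-free trajectory that exits. Suppose that every trajectory starting in $K$ at time $1$ stayed in $G$ until time $1+T'$. For large $T$, the definition of $\lchi$ and Proposition \ref{P:Volume}, applied to the noise-free flow, would give
\[
e^{(\lchi-\kappa)T'}\le n\,e^{\chi'T}e^{(h+\kappa)T'}.
\]
This is false for $T\ge T_*$, where $T_*$ does not depend on $x$ or $u$. So there are $y\in K$ and $s\in[1,T]$ with $z\triangleq\varphi^u_{1,s}(y)\notin G$.

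Next we force the diffusion to follow this trajectory. Let $R$ be a constant, chosen below. Since $\partial G$ is Lipschitz, for small $\eps$ there is a point $z'$ with $|z'-z|\le CR\eps$ such that the ball of radius $R\eps$ about $z'$ is disjoint from $G$. Define
\[
\phi_t\triangleq(t-s+1)^+(z'-z)+
\begin{cases}
x_t+t(y-x_1),&0\le t\le1,\\
\varphi^u_{1,t}(y),&1\le t\le s.
\end{cases}
\]
Then $\phi_0=x$ and $\phi_s=z'$. The defect $d_t\triangleq\dot\phi_t-F(\phi_t,u_t)$ vanishes outside $[0,1]\cup[s-1,s]$, and
\[
\int_0^s|d_t|^2dt\le C(\zeta^2+R^2\eps^2).
\]
Let $Z$ solve $dZ_t=-Z_t\,dt+\eps\sigma(\phi_t+Z_t)\,dW_t$ with $Z_0=0$, and let $\tilde\BP$ be the law of $\phi+Z$ on $[0,s]$. By It\^o's formula, $\BE|Z_t|^2\le C_\sigma\eps^2$, where $C_\sigma$ depends only on $\sigma$. Take $R^2=2C_\sigma$. Chebyshev's inequality then gives $\tilde\BP(\tau\le s)\ge1/2$.

By Girsanov's theorem, the relative entropy of $\tilde\BP$ with respect to $\BP^u_x$ on $[0,s]$ is
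\begin{align*}
H&=\frac1{2\eps^2}\,\BE\int_0^s\big|\sigma(\phi_t+Z_t)^{-1}\big[\dot\phi_t-Z_t-F(\phi_t+Z_t,u_t)\big]\big|^2dt\\
&\le\frac C{\eps^2}\int_0^s\big(|d_t|^2+\BE|Z_t|^2\big)dt\le C\big(T+\zeta^2\eps^{-2}\big).
\end{align*}
The entropy inequality $\tilde\BP(A)\log(1/\BP^u_x(A))\le H+\log2$, with $A=\{\tau\le s\}$, gives $\BP_x^u(\tau\le T)\ge e^{-2H}/4$. This is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Conv}(ii)]
Choose $\kappa>0$ with $\chi'<\chi_*-h-2\kappa$, and take $r,T_1,\vartheta_0$ from Proposition \ref{P:Volume}. Choose $\vartheta\le\vartheta_0$ so small that, for all large $k$, every $2\vartheta$-chain of length $k$ satisfies
\begin{equation}\label{E:chain}
\|A_{k-1}\cdots A_0\|\ge e^{(\chi_*-\kappa)k}.
\end{equation}
Let $T$ be the largest multiple of $T_1$ not exceeding $\log(1/\eps)/\chi'$. Fix $x\in G$ and an input $u$. Let $\mathcal E$ be the event that the random flow $\psi$ is $(\vartheta/3)$-close to $\varphi^u$ on $[0,T]$. By Proposition \ref{P:Flow}(a), $\BP(\mathcal E^c)\to0$ uniformly in $u$.

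If $\dist(\varphi^u_{0,t}(x),G)>\vartheta/3$ for some $t\le1$, then $\tau\le1$ on $\mathcal E$, and we are done. Assume the contrary. Let $K$ be the cube centred at $x$ with side $\zeta=\eps/\log(1/\eps)$, and put
\[
S\triangleq\{y\in K:\psi_{0,t}(y)\in G\text{ for }1\le t\le T\}.
\]
By the Markov property at time $1$ and Proposition \ref{P:Flow}(b), we have $\BP(x\in S)\le\BP(y\in S)+C\zeta/\eps$ for each $y\in K$. Averaging over $y$ gives
\begin{equation}\label{E:avg}
\BP^u_x(\tau>T)\le\BE\big[\zeta^{-n}\operatorname{Leb}(S)\big]+C\zeta/\eps .
\end{equation}

On $\mathcal E$ and for small $\eps$, all paths from $K$ stay within $\vartheta$ of $G$ during $[0,1]$. Hence $S$ is contained in the set $E$ of Proposition \ref{P:Volume}. For $y\in E$, the points $x_j=\psi_{0,j}(y)$ and the matrices $A_j=D\psi_{j,j+1}(x_j)$ form a $2\vartheta$-chain whose product is $D\psi_{0,T}(y)$. Combining \eqref{E:chain} with Proposition \ref{P:Volume}, we obtain on $\mathcal E$
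\[
\zeta^{-n}\operatorname{Leb}(S)\le n\,\zeta^{-1}e^{-(\chi_*-h-2\kappa)T}\le C\eps^{c}\log(1/\eps).
\]
The right side of \eqref{E:avg} therefore tends to zero, uniformly in $x$ and $u$.
\end{proof}

\subsection{Proof of Proposition \ref{P:Volume}}
We use Yomdin's estimate for curves \cite{Yom87}, in a form suited to a sequence of different maps. A proof is included in Section \ref{SS:Aux}.

\begin{lemma}\label{L:Yomdin}
For every $r\ge2$ there is a constant $C_r$, depending only on $r$ and $n$, with the following property. Let $\Psi_1,\dots,\Psi_k$ be smooth maps of $\BR^n$, and let $\gamma_0:[0,1]\to\BR^n$ be affine with $|\gamma_0'|\le\eta$. Put $\gamma_j\triangleq\Psi_j\circ\gamma_{j-1}$. Let $J\subset[0,1]$ be measurable and let $M\ge1$. Suppose that for each $1\le j\le k$:
\begin{enumerate}
\item[(a)] $\gamma_j(J)$ lies in a closed ball of radius $\eta$;
\item[(b)] $\eta^{i-1}\|D^i\Psi_j\|\le M$ for $1\le i\le r$ at all points within distance $\eta$ of $\gamma_{j-1}(J)$.
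\end{enumerate}
Then $\int_J|\gamma_k'(s)|\,ds\le\eta\,(C_rM^{1/r})^k$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:Volume}]
We choose the constants in the following order.

First take $r\ge2$ with $\lambda/r\le\kappa/4$. Then take an integer $T_0$ so large that $M\triangleq2e^{\lambda T_0}$ satisfies
\begin{equation}\label{E:T0}
C_rM^{1/r}\le e^{\kappa T_0/2}.
\end{equation}
The derivatives of orders $2,\dots,r$ of the maps $\varphi^u_{s,s+T_0}$ are bounded by some $M'$, uniformly in $s$ and $u$. Take $\eta\le1$ with $\eta(M'+1)\le M$.

Next take a multiple $T_1$ of $T_0$ with
\[
N_1\triangleq N(T_1,\eta/2)\le e^{(h+\kappa/2)T_1}.
\]
Finally, take $\vartheta_0\le\eta/2$ so small that there are no $N_1+1$ motions of length $T_1$ that share one input, stay within $2\vartheta_0$ of $G$, and are pairwise at distance at least $\eta/2$. Such a $\vartheta_0$ exists, since otherwise compactness would produce $N_1+1$ motions of this kind in $\oG$.

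Divide $[0,T]$ into blocks of length $T_1$. On each block, choose a maximal $(\eta/2)$-separated family among the noise-free trajectories with input $u$ that stay within $2\vartheta_0$ of $G$. It has at most $N_1$ members. Let $y\in E$. On a given block, the path $\psi_{0,t}(y)$ is within $\vartheta$ of the noise-free trajectory that starts the block at the same point. That trajectory stays within $2\vartheta_0$ of $G$, so it is within $\eta/2$ of a member of the family. Thus $E$ is a union of at most
\[
N_1^{T/T_1}\le e^{(h+\kappa/2)T}
\]
measurable sets $E'$, each with the property that $\psi_{0,t}(E')$ lies in a closed ball of radius $\eta$ for every $t\le T$.

Fix one such set $E'$ and a segment that crosses $K$ parallel to the $i$th axis. Let $\gamma_0$ parametrize the segment, let $J=\gamma_0^{-1}(E')$, and let $\Psi_j=\psi_{(j-1)T_0,jT_0}$. All points at which condition (b) of Lemma \ref{L:Yomdin} is needed lie in $B$. There $\|D\Psi_j\|\le e^{\lambda T_0}+1\le M$, and the derivatives of orders $2,\dots,r$ are at most $M'+1$. The lemma and \eqref{E:T0} show that the integral of $|\partial_i\psi_{0,T}|$ over the part of the segment in $E'$ is at most $e^{\kappa T/2}$. Fubini's theorem and summation over the sets $E'$ give
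\[
\int_E|\partial_i\psi_{0,T}(y)|\,dy\le\zeta^{n-1}e^{(h+\kappa)T}.
\]
Since $\|D\psi_{0,T}\|\le\sum_i|\partial_i\psi_{0,T}|$, the proposition follows.
\end{proof}

\subsection{Proofs of Lemma \ref{L:Yomdin} and Proposition \ref{P:Flow}}\label{SS:Aux}

\begin{proof}[Proof of Lemma \ref{L:Yomdin}]
By rescaling space we may assume that $\eta=1$. Whenever we restrict a curve to a subinterval, we reparametrize it affinely by $[0,1]$. Call a closed interval $I\subset[0,1]$ \emph{$j$-normal} if the restriction of $\gamma_j$ to $I$ has all its derivatives of orders $1,\dots,r$ bounded by one. The interval $[0,1]$ is $0$-normal. We show that if $I$ is $(j-1)$-normal and meets $J$, then $I\cap J$ is covered by at most $C_rM^{1/r}$ intervals that are $j$-normal.

The set $\gamma_{j-1}(I)$ lies within distance one of $\gamma_{j-1}(J)$. By (b) and the chain rule, the restriction of $\gamma_j$ to $I$ has $r$th derivative at most $b_rM$, where $b_r$ depends only on $r$. Cut $I$ into $\lceil(b_rM)^{1/r}\rceil$ equal pieces. The restriction $\Gamma$ of $\gamma_j$ to any one piece satisfies $|\Gamma^{(r)}|\le1$.

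Let $z_j$ be the centre of the ball in (a), and let $p$ be the Taylor polynomial of $\Gamma-z_j$ at $0$ of degree $r-1$. The remainder $\Gamma-z_j-p$ and its first $r$ derivatives are bounded by one. In particular, $|p|\le2$ at the parameters that correspond to $J$. The set $\{s\in[0,1]:|p(s)|^2\le4\}$ consists of at most $2r$ closed intervals, possibly degenerate. The restriction of $p$ to any of them is a polynomial of degree less than $r$ bounded by $2$. By equivalence of norms on such polynomials, its derivatives are bounded by a constant $b_r'$ depending only on $r$ and $n$. The restriction of $\Gamma$ then has derivatives of orders $1,\dots,r$ at most $b_r'+1$. Cutting once more into $\lceil b_r'+1\rceil$ equal pieces produces $j$-normal intervals, and their total number is at most $C_rM^{1/r}$.

By induction, $J$ is covered by at most $(C_rM^{1/r})^k$ intervals that are $k$-normal. On each of them the curve $\gamma_k$ has length at most one.
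\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Flow}]
An {\sc sde} whose coefficients are measurable in time, and bounded together with each of their spatial derivatives, generates a flow of smooth diffeomorphisms. The spatial derivatives of this flow solve the formally differentiated equations \cite[Chapter 4]{Kun90}.

For (a), subtract the corresponding equations for $\varphi^u$. Every stochastic integral carries a factor $\eps$. Induction on the order of the multi-index $\nu$, using the Burkholder--Davis--Gundy, H\"older and Gronwall inequalities, gives
\[
\sup_y\BE\sup_{j\le t\le j+T_1}|\partial^\nu\psi_{j,t}(y)-\partial^\nu\varphi^u_{j,t}(y)|^p\le C_{\nu,p}\,\eps^p,\qquad p\ge2,
\]
uniformly in $j$ and $u$. Take $p=2$, integrate over $B$, and use the Sobolev embedding $H^{r+n}(B)\subset C^r(B)$. Chebyshev's inequality and a union bound over $j\le T$ yield (a).

For (b), let $w$ be smooth and compactly supported. The Bismut--Elworthy--Li formula \cite{EL94} states that
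\[
D_y\BE[w(\psi_{0,1}(y))]\,v=\frac1\eps\,\BE\Big[w(\psi_{0,1}(y))\int_0^1\big\langle\sigma(\psi_{0,t}(y))^{-1}D\psi_{0,t}(y)v,\,dW_t\big\rangle\Big].
\]
By the It\^o isometry, the right side is bounded by $C\eps^{-1}|v|\sup|w|$. Integration along the segment from $x$ to $y$ gives (b).
\end{proof}

\section{Proofs of Theorem \ref{T:Life} and Proposition \ref{P:Criteria}}\label{S:Life}
The next lemma converts estimates for one gap into estimates for the lifetime. Given $\chi'$ as in Theorem \ref{T:Ach}, write
\[
\bar p_\eps(T)\triangleq C\exp\big(-c\,\eps^{-2}e^{-2\chi'T}\big),
\]
with the constants of that theorem.

\begin{lemma}\label{L:Renewal}
Consider a renewal clock and $T\ge1$ with $\BP(\Delta>T)>0$. With $\Theta$ as in \eqref{E:Theta},
\[
\Theta(T)\big(1-8\bar p_\eps(T)\Theta(T)\big)\le\life\le\Theta(T)/p_\eps(T)^2 .
\]
\end{lemma}

\begin{proof}
Drop the arguments $T$ and $\eps$, and set $q=\BP(\Delta>T)$. We have
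\[
\beta=\sum_{k\ge0}a_k,\qquad a_k\triangleq(\Delta_k\wedge T)\mathbf 1\{\Delta_0,\dots,\Delta_{k-1}\le T\}.
\]
Thus $\BE\beta=\Theta\ge T$. Given $\Delta_0,\dots,\Delta_k$, the sum $\sum_{i\ge k}a_i$ has mean at most $T+\Theta$. Since $\beta^2\le2\sum_ka_k\sum_{i\ge k}a_i$, it follows that $\BE\beta^2\le4\Theta^2$. The time $\beta\ge1$ is $\filt_0$-measurable, so we may apply Theorem \ref{T:Ach} with $t=\beta$. For the controller of that theorem,
\[
\BE\tau\ge\BE[\beta;\tau>\beta]\ge\Theta-\bar p\,\BE[\beta(1+\beta)]\ge\Theta-8\bar p\,\Theta^2 .
\]

Now take any controller. If $[s,s+T]\subset[t_k,t_{k+1}]$, then the input on this interval is known given $\filt_s$. On $\{\tau>s\}$, the conditional probability of exit by time $s+T$ is therefore at least $p$. Let $n_k$ be the number of indices $i<k$ with $\Delta_i>T$. Then
\[
\BP(\tau>t_k+s\mid\filt_0)\le(1-p)^{n_k+\lfloor s/T\rfloor},\qquad0\le s<\Delta_k .
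\]
We have $\int_0^{\Delta_k}(1-p)^{\lfloor s/T\rfloor}ds\le(\Delta_k\wedge T)/p$, and $n_k$ is independent of $\Delta_k$. Hence
\[
\BE\tau\le\sum_{k\ge0}(1-pq)^k\,\frac{\BE[\Delta\wedge T]}p=\frac\Theta{p^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Life}]
By Proposition \ref{P:Criteria}(a), we have $\lchi-h=\chi$ under either hypothesis. Thus Theorem \ref{T:Conv}(i) holds for every $\chi'\in(0,\chi)$.

(i) Let $\Lambda=\log(\delta^\alpha/\eps^2)\to\infty$ and $T=a\Lambda$, with $a>0$ fixed. Then
\[
\log\Theta(T)\sim\theta(T/\delta)^\alpha,\qquad\eps^{-2}e^{-2\chi'T}=\delta^{-\alpha}e^{(1-2a\chi')\Lambda}.
\]
If $a<1/(2\chi)$, choose $\chi'>\chi$ with $2a\chi'<1$. The second quantity is then of larger order than the first. So $\bar p_\eps(T)\Theta(T)\to0$, and Lemma \ref{L:Renewal} gives $\life\ge(1-o(1))\Theta(T)$.

If $a>1/(2\chi)$, choose $\chi'<\chi$ with $2a\chi'>1$. Theorem \ref{T:Conv}(i) and Lemma \ref{L:Renewal} give
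\[
\log\life\le\log\Theta(T)+C(T+\delta^{-\alpha}).
\]
The last term is $o((T/\delta)^\alpha)$, because $\alpha\ge1$, $T\to\infty$ and $\delta\to0$. Now let $a$ tend to $1/(2\chi)$ from both sides.

(ii) For $T=aT_\eps$ we have $\beta_T=\infty$. Theorem \ref{T:Ach} then gives $\life\ge1/(4\bar p_\eps(T))-1$, where $\eps^{-2}e^{-2\chi'T}=\eps^{-2+2a\chi'/\chi}$ and $\chi'>\chi$ is arbitrary. For $T=aT_\eps-1$ we have $\Theta(T)=T$. Lemma \ref{L:Renewal} and Theorem \ref{T:Conv}(i) then give
\[
\log\life\le C\log(1/\eps)+C\eps^{-2+2a\chi'/\chi}\qquad\text{for every }\chi'\in(0,\chi).
\]
Both assertions follow on taking $\chi'$ close to $\chi$.

(iii) Since $\chi_*-h=\chi$, Theorem \ref{T:Conv}(ii) gives $p_\eps((1+\kappa)T_\eps)\to1$. Applying this to the first gap longer than $(1+\kappa)T_\eps$, if there is one, proves the first assertion. For the second, choose $\chi'>\chi$ such that $\kappa'\triangleq2-2(1-\kappa)\chi'/\chi>\kappa$. Then
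\begin{equation}\label{E:pbar}
\bar p_\eps((1-\kappa)T_\eps)=C\exp(-c\eps^{-\kappa'}),
\end{equation}
and we apply Theorem \ref{T:Ach} with $t=\exp(\eps^{-\kappa})$.

(iv) The tail condition gives $\log\Theta((1-\kappa)T_\eps)\le\eps^{-o(1)}$. The two-sided bound follows from Lemma \ref{L:Renewal}, \eqref{E:pbar} and $p_\eps((1+\kappa)T_\eps)\to1$. In the first special case, $\log\Theta(T)\sim\mu T$. In the second, $\Theta(T)\sim\BE[\Delta]/\BP(\Delta>T)$ is regularly varying. In both cases we conclude by letting $\kappa\searrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Criteria}]
(a) Let $\Phi$ be the Jacobian of a motion in $G$ of length $T>2T_c$, and let $\Phi'$ be that of a loop agreeing with it on $[T_c,T-T_c]$. Over a time $T_c$, Jacobians and their inverses have norm at most $e^{\lambda T_c}$. Therefore
\[
e^{\chi T}\le\rho(\Phi')\le\|\Phi'\|\le e^{4\lambda T_c}\|\Phi\|.
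\]
Shorter motions are covered by decreasing $c$.

(b) Let $T\in\BN$, and consider $N$ motions in $\oG$ with a common input that are pairwise at distance at least $\eta$.

If $n=1$, these motions are ordered, and consecutive ones differ by at least $e^{-\lambda}\eta$ at some integer time. Hence $(N-1)e^{-\lambda}\eta\le(T+1)\diam G$.

If the plant is linear with drift matrix $A$, their differences from a fixed one have the form $t\mapsto e^{At}z$. These lie in a ball of radius $\diam G$ in an $n$-dimensional normed space. Hence $N\le(1+2\eta^{-1}\diam G)^n$.

In the third case, fix one of the motions, $x$. If another, $y$, is at distance at least $\eta/3$ from $x$ somewhere in $[j,j+1]$, then it is at distance at least $e^{-\lambda}\eta/3$ throughout that interval. By hypothesis, this happens for at most $k=k(\eta)$ integers $j$. Partition $\oG$ into finitely many cells of diameter less than $e^{-\lambda}\eta$. Label $y$ by these integers $j$ and by the cells containing the points $y_j$. Two motions with the same label are at distance less than $\eta$. Hence $N\le(C_\eta T)^k$.

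In each case $N(T,\eta)$ grows at most polynomially in $T$, so $h=0$.

(c) Integrating the inequality gives $Q_{x_1}(\Phi v)\ge e^{2a}Q_{x_0}(v)+c'|v|^2$ for every motion in $\oG$ of length one. By compactness, if $\eta$ is small then every step of an $\eta$-chain satisfies $Q_{x_{j+1}}(A_jv)\ge e^{2a}Q_{x_j}(v)$ for all $v$. Starting from a unit vector with $Q_{x_0}(v)\ge c$, we obtain $\|A_{k-1}\cdots A_0\|\ge c''e^{ak}$.

(d) By compactness, there is $b\in(0,1)$ such that, for small $\eta$, all entries of the matrices in an $\eta$-chain lie in $[b,1/b]$. Let $\Sigma(A)$ be the sum of the entries of $A$. If $A$ is a product of such matrices, its column sums differ by a factor of at most $b^{-2}$. For two such products $A,A'$, it follows that
\[
\Sigma(AA')\ge(b^2/n)\,\Sigma(A)\,\Sigma(A').
\]
Fix $k$. By compactness again, for small $\eta$ every product $A$ of $k$ consecutive matrices in a chain satisfies $\Sigma(A)\ge\|A\|\ge\frac c2e^{ak}$. Cutting a long chain into blocks of length $k$ gives $\chi_*\ge a+k^{-1}\log(cb^2/(2n))$. Let $k\to\infty$.
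\end{proof}

\section{Examples}\label{S:Examples}
In each example $\sigma$ is arbitrary subject to Assumption \ref{A:Reg}, and the coefficients are cut off outside a neighbourhood of $\oG$.

\subsection{Linear plants}
Let $F(x,u)=Ax+Bu$ with $(A,B)$ controllable, and let $a_0>0$ be the largest real part of an eigenvalue of $A$. Every motion has Jacobian $e^{AT}$, so $\chi=a_0$. By Proposition \ref{P:Criteria}(b), $h=0$.

Let $a<a_0$ differ from the real part of every eigenvalue. Take a positive definite Lyapunov form on the unstable subspace of $A-aI$ and a negative definite one on its stable subspace. Their sum satisfies the condition of Proposition \ref{P:Criteria}(c). Hence $\chi_*=a_0$, and all of Theorem \ref{T:Life} applies.

\subsection{The inverted pendulum}
The plant simulated in \cite{DP22} is
\[
\dot x_1=x_2,\qquad\dot x_2=\sin x_1-u\cos x_1 .
\]

\begin{proposition}\label{P:Pendulum}
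Let $U$ and $G$ satisfy the standing assumptions, with $\oG\subset\{|x_1|<\pi/2\}$. Then $h=0$ and $\chi_*=\lchi=\chi=1$.
\end{proposition}

\begin{proof}
The linearization at the origin is controllable and has eigenvalues $\pm1$, so $\chi\le1$. For a solution $(v_1,v_2)$ of the variational equation, put $w\triangleq v_2+x_2v_1\tan x_1$. In these variables the input cancels:
\[
\dot v_1=w-x_2v_1\tan x_1,\qquad\dot w=(\sec x_1+x_2^2)\,v_1+x_2w\tan x_1 .
\]
For $0<a<1$, the form $Q=v_1w$ therefore satisfies
\[
\dot Q=w^2+(\sec x_1+x_2^2)v_1^2\ge2aQ+(1-a)(v_1^2+w^2).
\]
Proposition \ref{P:Criteria}(c) gives $\chi_*\ge1$.

For the entropy we use the variational structure of the pendulum; compare \cite{BK15}. With $s=\sin x_1$, the equation of motion is $\dot p=\partial_s\ell-u$, where
\[
\ell(s,\dot s)\triangleq\frac{\dot s^2}{2(1-s^2)}-\sqrt{1-s^2},\qquad p\triangleq\partial_{\dot s}\ell .
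\]
The Hessian of $\ell$, evaluated on a vector $(b_1,b_2)$, is
\[
\frac1{1-s^2}\Big(b_2+\frac{2s\dot s}{1-s^2}\,b_1\Big)^2+\Big(\frac{\dot s^2}{(1-s^2)^2}+\frac1{(1-s^2)^{3/2}}\Big)b_1^2 .
\]
So $\ell$ is strongly convex on compact convex subsets of $(-1,1)\times\BR$. For two motions $x,\tilde x$ in $\oG$ with a common input, this gives
\[
\frac d{dt}\big[(s-\tilde s)(p-\tilde p)\big]
=\big\langle(s,\dot s)-(\tilde s,\dot{\tilde s}),\,\nabla\ell(s,\dot s)-\nabla\ell(\tilde s,\dot{\tilde s})\big\rangle\ge c|x-\tilde x|^2 .
\]
The product on the left is bounded, so $\int_0^T|x_t-\tilde x_t|^2dt\le C$. By Proposition \ref{P:Criteria}(b), $h=0$.
\end{proof}

Thus, however large the bound on the input, no controller keeps the pendulum in $G$ through a gap of length $(1+\kappa)\log(1/\eps)$, except with probability tending to zero. For Poisson sampling at a fixed rate $\mu$, the optimal lifetime is $\eps^{-\mu+o(1)}$. For Poisson sampling with mean gap $\delta=\mathsf c\,\eps$, which is the scaling of Regime 2 in \cite{DP22}, we get $\log\life\sim\log(1/\eps)/(2\mathsf c\,\eps)$.

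\subsection{A plant that should be kept moving}
Let $G$ be the open unit disc, let $U=[-4,4]$, and consider
\[
\dot x_1=x_2,\qquad\dot x_2=x_1-x_2^3+u .
\]
Every equilibrium has $x_2=0$, and hence top exponent $1$. We show that all hypotheses of Theorem \ref{T:Life} hold with $0<\chi<1$.

The feedbacks $u=-2x_1+x_2^3\mp x_2$ take values in $U$ and give $\frac d{dt}|x|^2=\mp2x_2^2$. They bring every point of $G$ close to the origin, inside $G$ and in bounded time, forward and backward in time respectively. Together with local controllability at the origin, this shows that the plant is controllable within $G$.

Along motions in $\oG$, both tangent vectors and differences of two motions with a common input solve
\[
\dot v_1=v_2,\qquad\dot v_2=v_1-k_tv_2,\qquad0\le k_t\le3 .
\]
The form $Q=v_1v_2+\frac34v_1^2$ satisfies $\dot Q=|v|^2+(\frac32-k_t)v_1v_2\ge\frac14|v|^2$. Parts (b) and (c) of Proposition \ref{P:Criteria} give $h=0$ and $\chi_*>0$.

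If $x$ is a motion in $\oG$, then $(1-\eta)x$ is a motion in $G$. Its input is $(1-\eta)u+[(1-\eta)^3-(1-\eta)]x_2^3$, which lies in $U$. Letting $\eta\searrow0$, we see that the bound $\|\Phi\|\ge ce^{\chi T}$ of part (a) extends to motions in $\oG$. The off-diagonal coefficients of the variational equation equal one, so the Jacobians have positive entries. Part (d) now gives $\chi_*=\chi$.

Finally, take any nonconstant loop, of length $T$, and start the variational equation at the positive Perron eigenvector of its Jacobian. Both components of $v$ stay positive, and
\[
\frac d{dt}(v_1+v_2)=v_1+v_2-3x_2^2v_2 .
\]
Since $x_2$ does not vanish identically, $\rho(\Phi)<e^T$. Hence $\chi<1$.

For Poisson sampling at rate $\mu$, the optimal lifetime $\eps^{-\mu/\chi+o(1)}$ therefore exceeds, by a power of $1/\eps$, the value $\eps^{-\mu+o(1)}$ predicted by linearization at any equilibrium.

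\section{Conclusions}\label{S:Conclusions}
For smooth plants that are controllable within the safe set and have no entropy there under a fixed input, a positive minimal expansion rate $\chi$ determines how much lifetime sampling and small noise must cost. A controller that circulates along a weakly expanding loop comes arbitrarily close to the optimal exponent.

Three questions remain open. We do not know whether parts (iii) and (iv) of Theorem \ref{T:Life} hold without the condition $\chi_*=\chi$. When $h>0$, our bounds involve $\chi$ and $\lchi-h$ and do not match. Finally, for exponential gaps with $\delta$ of order $\eps^2$, the decisive gaps should have bounded length, and we expect the optimal exponent to be the value of a differential game with intermittent observations.

\end{document}
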